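\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\def\R{\mathbb{R}}\def\eps{\varepsilon}
\def\0{\mathbf{0}}\def\1{\mathbf{1}}
\def\bb{\mathbf{b}}\def\ee{\mathbf{e}}\def\pp{\mathbf{p}}\def\qq{\mathbf{q}}
\def\uu{\mathbf{u}}\def\vv{\mathbf{v}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\CC{\mathbf{C}}\def\DD{\mathbf{D}}
\def\EE{\mathbf{E}}\def\GG{\mathbf{G}}\def\I{\mathbf{I}}\def\J{\mathbf{J}}
\def\K{\mathbf{K}}\def\M{\mathbf{M}}\def\N{\mathbf{N}}\def\PP{\mathbf{P}}
\def\Q{\mathbf{Q}}\def\UU{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}\def\PI{\mathbf{\Pi}}
\def\tK{\tilde{\mathbf{K}}}\def\cP{\mathcal{P}}\def\cT{\mathcal{T}}
\def\Vol{\mathtt{Vol}}\def\disc{\mathtt{disc}}\def\reg{\mathtt{reg}}
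\def\tr{\mathtt{tr}\,}

\begin{document}

\title{Sharp relations between the SVD and the multiway discrepancy
of contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolla estimated the volume-regularity of the spectral biclustering of a
contingency table by the $k$-variances of the row and column representatives
and by the singular value $s_{k+1}$ of the normalized table. We find how much
these data can tell about the $k$-way discrepancy, normalized by the volumes
of the tested subsets. Fix $k\ge 2$ and equal structural singular values
$s_2=\dots=s_k\in(0,1)$. As the $k$-variances and $s_{k+1}$ tend to zero, we
determine both the largest and the smallest possible $k$-way discrepancy up
to a factor $1+o(1)$. Further, for every $k$ and $0<\gamma<1/k$, the supremum
of $s_{k+1}$ over tables of $k$-way discrepancy at most $\gamma$ lies between
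$k\gamma\ln\frac1{k\gamma}$ and $k\gamma(\ln\frac1{k\gamma}+6)$. We also
disprove the conjecture of Bolla, Kim and Koo that the $k$-way discrepancy is
nonincreasing in $k$.

\medskip\noindent\textit{Key words:} Normalized contingency table,
Biclustering, Multiway discrepancy, Cluster variances, Converse of the
Expander Mixing Lemma
\end{abstract}

\section{Introduction}

Spectral biclustering groups the rows and the columns of a nonnegative table
by running the weighted $k$-means algorithm on the leading singular vectors of
the normalized table. The aim is that between any row cluster and any column
cluster the mass be spread nearly as in an independent table. The deviation
from this is measured by the discrepancy, whose definition involves all pairs
of subsets. One would rather read it off three numbers that the method
supplies anyway: the square roots $\alpha$ and $\beta$ of the row and column
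$k$-variances, and the first discarded singular value $\eps=s_{k+1}$.

The main theorem of Bolla~\cite{Bolla14} does this. Under balancing
conditions on the margins and the cluster sizes, it shows that the cluster
pairs are $O(\sqrt{2k}(\alpha+\beta)+\eps)$-volume regular. Extending the
one-cluster result of Butler~\cite{Butler}, Bolla~\cite{Bolla16} later proved
a partial converse: if the $k$-way discrepancy is $\gamma\in(0,1)$, then
\begin{equation}\label{old}
 s_{k+1}\le 9\gamma\,(k+2-9k\ln\gamma).
\end{equation}
These are the best general estimates that we know of; see
also~\cite{Carpet}, and~\cite{Quasi} for qualitative relations along graph
sequences. They do not tell how the discrepancy really depends on $k$, or how
large it has to be when the $k$-variances are given.

We answer these questions by finding both ends of the range of the
discrepancy. Fix $k\ge2$ and $s_2=\dots=s_k=s\in(0,1)$, and let
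$\alpha,\beta,\eps\to0$. We will show that, up to a factor $1+o(1)$, the
largest possible $k$-way discrepancy is
\begin{equation}\label{upper}
 \Gamma^+=\frac12\left(\sqrt{\eps^2+s^2(\alpha+\beta)^2}
 +\sqrt{\eps^2+s^2(\alpha-\beta)^2}\right),
\end{equation}
and the smallest possible one is
\begin{equation}\label{lower}
 \Gamma^-=\frac1k\max\left\{\frac{\eps}{\ln(1/\eps)},\
 \frac{s\alpha}{\sqrt{\ln(1/\alpha)}},\
 \frac{s\beta}{\sqrt{\ln(1/\beta)}}\right\},
\end{equation}
where a term with zero numerator is read as zero. The upper end is
elementary. It shows that the factor $\sqrt{2k}$ and the balancing conditions
of~\cite{Bolla14} can be dropped. Most of the work goes into the lower end. It
needs the optimal leading term in~(\ref{old}), and a converse estimate for the
$k$-variances. The ratio $\Gamma^+/\Gamma^-$ is a loss that no estimate in
terms of $k,s,\alpha,\beta,\eps$ can avoid.

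In Section~\ref{forward} we fix the notation and estimate the discrepancy of
the spectral clusters. Section~\ref{converse} contains the two converse
estimates. In Section~\ref{extremal} we construct the extremal tables and
prove the main result, Theorem~\ref{main}. In Section~\ref{discussion} we
discuss its consequences and show that the $k$-way discrepancy is not monotone
in $k$.

\section{Regularity of the spectral clusters}\label{forward}

Throughout, $\CC=(c_{ij})$ is an $n\times m$ nonnegative matrix whose entries
sum to 1, which has no zero row or column, and which is non-decomposable
($\CC\CC^T$ is irreducible). Its row sums $d_{row,i}$ and column sums
$d_{col,j}$ form the diagonal matrices $\DD_{row}$ and $\DD_{col}$. For a set
$X$ of rows and a set $Y$ of columns put
$$
 \Vol(X)=\sum_{i\in X}d_{row,i},\quad \Vol(Y)=\sum_{j\in Y}d_{col,j},\quad
 c(X,Y)=\sum_{i\in X}\sum_{j\in Y}c_{ij}.
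$$
The normalized table $\M=\DD_{row}^{-1/2}\CC\DD_{col}^{-1/2}$ has singular
values $1=s_1>s_2\ge\cdots$, continued with zeros. Its left and right
singular vectors are $\vv_i$ and $\uu_i$, where $\vv_1=\DD_{row}^{1/2}\1$ and
$\uu_1=\DD_{col}^{1/2}\1$. We write $\|\cdot\|$ for the Euclidean and spectral
norms, $\|\cdot\|_F$ for the Frobenius norm, and $\J_n$ for the $n\times n$
all-ones matrix. Also, $t_+=\max\{t,0\}$ and $\ln_+t=\ln\max\{t,1\}$.

A \textit{$k$-biclustering} $\cP$ consists of partitions $R_1,\dots,R_k$ of
the rows and $C_1,\dots,C_k$ of the columns into nonempty sets. For
$i\in R_a$ and $j\in C_b$ let
$$
 \eta_{ij}=c_{ij}-\rho(R_a,C_b)\,d_{row,i}\,d_{col,j},\qquad
 \rho(R_a,C_b)=\frac{c(R_a,C_b)}{\Vol(R_a)\Vol(C_b)},
$$
and let $\eta(X,Y)$ be the sum of the $\eta_{ij}$ over $X\times Y$.

\begin{defn}
The discrepancy and the volume-regularity constant of $\cP$ are
$$
 \disc(\cP)=\max\frac{|\eta(X,Y)|}{\sqrt{\Vol(X)\Vol(Y)}},\qquad
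 \reg(\cP)=\max\frac{|\eta(X,Y)|}{\sqrt{\Vol(R_a)\Vol(C_b)}},
$$
where the maxima are over $1\le a,b\le k$ and nonempty $X\subset R_a$,
$Y\subset C_b$. Their minima over all $k$-biclusterings are the $k$-way
discrepancy $\disc_k(\CC)$ and the constant $\reg_k(\CC)$.
\end{defn}

Here $\reg$ is the quantity estimated in~\cite{Bolla14}, and $\disc\ge\reg$ is
the one used in~\cite{Bolla16,Carpet,Butler}.

Let $\PP$ and $\Q$ be the orthogonal projections onto the spans of the vectors
$\DD_{row}^{1/2}\1_{R_a}$ and $\DD_{col}^{1/2}\1_{C_b}$, respectively. The
error matrix
$$
 \EE=\M-\PP\M\Q
$$
has entries $\eta_{ij}/\sqrt{d_{row,i}d_{col,j}}$. For $X\subset R_a$ and
$Y\subset C_b$, consider the unit vectors
$\x=\DD_{row}^{1/2}\1_X/\sqrt{\Vol(X)}$ and
$\y=\DD_{col}^{1/2}\1_Y/\sqrt{\Vol(Y)}$, and the proportions
$p=\Vol(X)/\Vol(R_a)$ and $q=\Vol(Y)/\Vol(C_b)$. Then $\|\PP\x\|^2=p$,
$\|\Q\y\|^2=q$, and
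\begin{equation}\label{bilinear}
 \disc(\cP)=\max|\x^T\EE\y|,\qquad \reg(\cP)=\max\sqrt{pq}\,|\x^T\EE\y| .
\end{equation}

Suppose that $k\ge2$ and $s_k>s_{k+1}$. Put $\V=(\vv_2,\dots,\vv_k)$ and
$\UU=(\uu_2,\dots,\uu_k)$. The row and column representatives are the rows of
$\X=\DD_{row}^{-1/2}\V$ and $\Y=\DD_{col}^{-1/2}\UU$. The squared distances of
the row representatives from their cluster centers, summed with the weights
$d_{row,i}$, give $\|(\I-\PP)\V\|_F^2$, and similarly for the columns. So the
weighted $k$-variances are
$$
 S_k^2(\X)=\min_{\cP}\|(\I-\PP)\V\|_F^2,\qquad
 S_k^2(\Y)=\min_{\cP}\|(\I-\Q)\UU\|_F^2 .
$$
We call $\cP$ \textit{spectral} if it attains both minima.

For $s,\alpha,\beta,\eps\ge0$ and $p,q\in[0,1]$ define
$$
 \Phi(p,q)=s\alpha\sqrt{(1-p)q}+s\beta\sqrt{p(1-q)}+\eps\sqrt{(1-p)(1-q)} .
$$
The maximum of $\Phi$ is the spectral norm of
$\left(\begin{smallmatrix}0&s\beta\\ s\alpha&\eps\end{smallmatrix}\right)$,
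which is the number $\Gamma^+$ in~(\ref{upper}). We also put
$\Gamma^+_{reg}=\max\sqrt{pq}\,\Phi(p,q)$. Maximizing term by term gives
\begin{equation}\label{regbounds}
 \max\left\{\frac{s\alpha}2,\frac{s\beta}2,\frac\eps4\right\}\le
 \Gamma^+_{reg}\le\frac{s(\alpha+\beta)}2+\frac\eps4 .
\end{equation}

\begin{thm}\label{forwardthm}
Let $k\ge2$ and $s_k>s_{k+1}$. Put $s=s_2$, $\alpha=S_k(\X)$, $\beta=S_k(\Y)$
and $\eps=s_{k+1}$. Then every spectral $k$-biclustering $\cP$ satisfies
$$
 \disc(\cP)\le\Gamma^++\alpha\beta+\eps(\alpha+\beta),\qquad
 \reg(\cP)\le\Gamma^+_{reg}+\alpha\beta+\eps(\alpha+\beta).
$$
\end{thm}

\begin{proof}
Write $\M=\vv_1\uu_1^T+\V\mathbf{\Sigma}\UU^T+\N$, where $\mathbf{\Sigma}$ is
diagonal with entries $s_2,\dots,s_k$ and $\|\N\|=\eps$. Let $\PI$ be the
projection onto the span of $\uu_1,\dots,\uu_k$. Both $\PI$ and $\Q$ have rank
$k$, so
$$
 \|(\I-\PI)\Q\|_F^2=k-\tr\PI\Q=\|(\I-\Q)\PI\|_F^2=\beta^2 .
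$$
Since $\N=\N(\I-\PI)$, we get $\|\N\Q\|\le\eps\beta$. Likewise,
$\|\PP\N\|\le\eps\alpha$. Now $\EE$ is the sum of $(\I-\PP)\M\Q$,
$\PP\M(\I-\Q)$ and $(\I-\PP)\M(\I-\Q)$. As $\PP\vv_1=\vv_1$ and
$\Q\uu_1=\uu_1$, the norms of these three matrices are at most
$s\alpha+\eps\beta$, $s\beta+\eps\alpha$ and $\eps+\alpha\beta$, respectively.
Hence $|\x^T\EE\y|\le\Phi(p,q)+\alpha\beta+\eps(\alpha+\beta)$, and
(\ref{bilinear}) finishes the proof.
\end{proof}

\section{Singular values and $k$-variances of tables with small discrepancy}
\label{converse}

We first recall the one-cluster case. The estimate
$s_2=O(\gamma\ln\frac1\gamma)$ for small discrepancy $\gamma$ is due to Bilu
and Linial~\cite{Bilu} for regular graphs and to Butler~\cite{Butler} for
tables. It appeared earlier as an inequality between measures of
dependence~\cite{Bradley}. In that language, Peyre~\cite{Peyre} proved the
optimal bound $s_2\le\tau(1-\ln\tau)$, where $\tau$ is defined like $\disc_1$,
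but with $\Vol(X)(1-\Vol(X))$ and $\Vol(Y)(1-\Vol(Y))$ in place of the volumes.

Like these authors, we decompose vectors into level sets, and as
in~\cite{Bilu,Butler}, we treat comparable and incomparable levels separately.
Doing this for each pair of signs separately loses a factor 2, so we estimate
the four sign patterns together. With several clusters, the margins of a block
need not be proportional to the weights of its rows and columns, and its
density can be arbitrarily large. The next lemma puts these effects into two
terms that can be summed over the blocks.

In this section $\cP$ is a $k$-biclustering, and
$$
 \disc(\cP)\le\gamma,\qquad 0<\gamma\le\frac1k,\qquad \lambda=k\gamma,\qquad
 \ell=\ln\frac1\lambda .
$$

\begin{lem}\label{block}
Let $R,C$ be a cluster pair of $\cP$ and $\rho=\rho(R,C)$. For real numbers
$f_i$ $(i\in R)$ and $g_j$ $(j\in C)$, put
$F=(\sum_id_{row,i}f_i^2)^{1/2}$ and $G=(\sum_jd_{col,j}g_j^2)^{1/2}$. Then,
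with sums over $R\times C$,
$$
 \sum\eta_{ij}f_ig_j\le\gamma(\ell+4)FG
 +\frac{\lambda\rho}4\bigl(\Vol(C)F^2+\Vol(R)G^2\bigr)
 +\frac\lambda2\sum c_{ij}(f_i^2+g_j^2).
$$
\end{lem}

\begin{proof}
We may assume that $F,G>0$. Let $\Omega=\{-1,1\}\times\R$, with Lebesgue
measure on both lines. For $\omega=(\sigma,u)$ and $\omega'=(\sigma',v)$ in
$\Omega$ put
$$
 X_\omega=\{i\in R:\sigma f_i\ge e^u\},\qquad
 Y_{\omega'}=\{j\in C:\sigma'g_j\ge e^v\},
$$
$$
 \phi(\omega)=\frac{e^u\sqrt{\Vol(X_\omega)}}F,\qquad
 \psi(\omega')=\frac{e^v\sqrt{\Vol(Y_{\omega'})}}G .
$$
Then $\int\phi^2=\int\psi^2=\frac12$, and
\begin{equation}\label{layers}
 \sum\eta_{ij}f_ig_j=\iint\sigma\sigma'e^{u+v}\,
 \eta(X_\omega,Y_{\omega'})\,d\omega\,d\omega' .
\end{equation}

Where $\sigma=\sigma'$ and $|u-v|>\ell$, we use $\eta(X,Y)\le c(X,Y)$. After
the substitution $t=e^u$, $t'=e^v$, the coefficient of $c_{ij}$ is at most the
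area of the set of those $(t,t')\in[0,|f_i|]\times[0,|g_j|]$ for which
$t'<\lambda t$ or $t<\lambda t'$. This area is at most
$\frac\lambda2(f_i^2+g_j^2)$, which gives the last term of the lemma.

To treat the rest of~(\ref{layers}), let $\theta$ be the larger of $\max\phi$
and $\max\psi$. Both maxima are attained, and by symmetry we may assume that
$\theta=\phi(\sigma^*,u^*)$. Define $u_0$ and $v_0$ by
$$
 e^{u_0}=\frac{\theta F}{8\sqrt{\Vol(R)}},\qquad
 e^{v_0}=\frac{\theta G}{8\sqrt{\Vol(C)}},
$$
and write $\bar u=(u-u_0)_+$, $\bar v=(v-v_0)_+$. From $\phi\le\theta$ and
$X_\omega\subset R$ we get
$\sqrt{\Vol(X_\omega)}\le8e^{-\bar u}\sqrt{\Vol(R)}$, and similarly for
$Y_{\omega'}$. Put $r=\rho\sqrt{\Vol(R)\Vol(C)}$ and $h=\ln(64r/\gamma)$, with
$h=-\infty$ if $r=0$. For opposite signs we can use both the discrepancy bound
and $-\eta(X,Y)\le\rho\Vol(X)\Vol(Y)$. Therefore the rest of~(\ref{layers}) is
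at most
\begin{equation}\label{kernel}
 \gamma FG\iint H(\omega,\omega')\phi(\omega)\psi(\omega')\,d\omega\,d\omega',
\end{equation}
where $H$ is the indicator of $|u-v|\le\ell$ for $\sigma=\sigma'$, and
$H=\min\{1,e^{h-\bar u-\bar v}\}$ for $\sigma\ne\sigma'$.

Fix any $\omega$ and integrate $H$ over $v\ge v_0$. The line of the same sign
contributes at most $\min\{2\ell,\ \ell+\bar u+|u_0-v_0|\}$. The other line
contributes at most $(h-\bar u)_++1$. Since $h-\ell=\ln(64kr)$, the cases
$\bar u\ge h$ and $\bar u<h$ together give
\begin{equation}\label{rowsum}
 \int_{v\ge v_0}H\,d\omega'\le2\ell+1+\ln_+(64z)\le2\ell+5+\frac z2,
 \qquad z=kre^{|u_0-v_0|}.
\end{equation}
The last step uses $\ln(z/2)\le z/2-1$ and $\ln128<5$. The same bound holds
for the integral over $u\ge u_0$ with $\omega'$ fixed.

We will pay for the levels below $u_0$ and $v_0$ by flattening the peak of
$\phi$. Let $I=\{\sigma^*\}\times[u^*-1,u^*]$ and $\kappa=\frac12\int_I\phi$.
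The level sets grow as $u$ decreases, so $\phi\ge\theta e^{u-u^*}$ on $I$.
Hence $\kappa\ge\theta/4$, while $4\kappa^2\le\int_I\phi^2$ by the
Cauchy--Schwarz inequality. Put $\Omega_1=I\cup\{u<u_0\}$ and
$\Omega_2=\{v<v_0\}$. As $\phi\le\frac\theta8e^{u-u_0}$ and
$\psi\le\frac\theta8e^{v-v_0}$ everywhere,
$$
 \int_{\Omega_1}\phi\le2\kappa+\frac\theta4\le3\kappa,\qquad
 \int_{\Omega_2}\psi\le\frac\theta4\le\kappa .
$$
On $\Omega_1$ set $\tilde\phi=\kappa$ and $d\mu_1=(\phi/\kappa)\,d\omega$;
elsewhere set $\tilde\phi=\phi$ and $d\mu_1=d\omega$. Define $\tilde\psi$ and
$\mu_2$ in the same way from $\psi$ and $\Omega_2$. Then
$\tilde\phi\,d\mu_1=\phi\,d\omega$ and $\tilde\psi\,d\mu_2=\psi\,d\omega'$.
Moreover, $\mu_1(\Omega_1)\le3$ and $\mu_2(\Omega_2)\le1$, so
$$
 \int\tilde\phi^2d\mu_1+\int\tilde\psi^2d\mu_2\le1-\int_I\phi^2+4\kappa^2\le1 .
$$
By~(\ref{rowsum}) and $H\le1$, the integral of $H$ in either variable, with
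respect to $\mu_1$ or $\mu_2$, is at most $2\ell+8+z/2$. Using
$\tilde\phi\tilde\psi\le\frac12(\tilde\phi^2+\tilde\psi^2)$, we see that
(\ref{kernel}) is at most $\gamma FG(\ell+4+z/4)$. Finally,
$\gamma FGz=\lambda\rho\max\{\Vol(C)F^2,\Vol(R)G^2\}$.
\end{proof}

\begin{thm}\label{singular}
Let $k\ge1$ and $0<\gamma\le1/k$. If $\CC$ has a $k$-biclustering of
discrepancy at most $\gamma$, with error matrix $\EE$, then
$$
 s_{k+1}\le\|\EE\|\le k\gamma\left(\ln\frac1{k\gamma}+6\right).
$$
\end{thm}

\begin{proof}
The first inequality holds because $\PP\M\Q$ has rank at most $k$. Further,
$\|\EE\|$ is the maximum of $\sum\eta_{ij}f_ig_j$ subject to
$\sum d_{row,i}f_i^2=\sum d_{col,j}g_j^2=1$. Apply Lemma~\ref{block} to each
pair $R_a,C_b$, and denote the corresponding norms by $F_a,G_b$. Since
$\sum F_a^2=\sum G_b^2=1$, we have $\sum_{a,b}F_aG_b\le k$. Also,
$$
 \sum_b\rho(R_a,C_b)\Vol(C_b)=\sum_a\rho(R_a,C_b)\Vol(R_a)=1 .
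$$
So the three terms of the lemma sum to at most $\lambda(\ell+4)$, $\lambda/2$
and $\lambda$.
\end{proof}

For the $k$-variances only one of the two vectors has to be cut into level
sets. This leads to the square root of a logarithm, as for the one-sided
discrete norms of Lev~\cite{Lev}.

\begin{lem}\label{frobenius}
Both $\|(\I-\PP)\M\Q\|_F^2$ and $\|\PP\M(\I-\Q)\|_F^2$ are at most
$\frac{k^2\gamma^2}2\left(\ln\frac1{k\gamma^2}+5\right)$.
\end{lem}

\begin{proof}
By symmetry it suffices to treat the first quantity. It is the sum, over the
$k^2$ cluster pairs $R,C$, of $\sum_{i\in R}d_{row,i}\xi_i^2$, where
$$
 \xi_i=\frac1{\sqrt{\Vol(C)}}\left(\frac{c(\{i\},C)}{d_{row,i}}
 -\frac{c(R,C)}{\Vol(R)}\right).
$$
Fix a pair. We have $-h_2\le\xi_i\le h_1$, where $h_1=\Vol(C)^{-1/2}$ and
$h_2=h_1c(R,C)/\Vol(R)\le h_1$. For $X\subset R$,
$$
 \Bigl|\sum_{i\in X}d_{row,i}\xi_i\Bigr|=\frac{|\eta(X,C)|}{\sqrt{\Vol(C)}}
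 \le\gamma\sqrt{\Vol(X)} .
$$
The positive and the negative parts of $\xi$ have the same weighted sum $L$,
and $L\le\min\{\gamma\sqrt{\Vol(R)},\,h_2\Vol(R)\}$. For $t>0$, taking
$X=\{i:\xi_i>t\}$ gives
$$
 \sum_id_{row,i}(\xi_i-t)_+\le\gamma\sqrt{\Vol(X)}-t\Vol(X)
 \le\frac{\gamma^2}{4t}.
$$
Integrating in $t$, we obtain
$$
 \sum_id_{row,i}(\xi_i)_+^2\le2\int_0^{h_1}
 \min\Bigl\{L,\frac{\gamma^2}{4t}\Bigr\}dt
 \le\frac{\gamma^2}2\Bigl(1+\ln_+\frac{4h_1L}{\gamma^2}\Bigr).
$$
The same holds for the negative part, with $h_2$ in place of $h_1$. Put
$y=c(R,C)/(\gamma^2\Vol(C))$. By the two bounds on $L$, the numbers
$4h_1L/\gamma^2$ and $4h_2L/\gamma^2$ are each at most $4y$, and their product
is at most $16y$. Therefore
$$
 \sum_{i\in R}d_{row,i}\xi_i^2\le\frac{\gamma^2}2\bigl(2+\ln(1+16y)\bigr).
$$
The average of $y$ over the cluster pairs is $1/(k\gamma^2)\ge1$. The lemma
follows from Jensen's inequality and $2+\ln17<5$.
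\end{proof}

\begin{thm}\label{variance}
Let $k\ge2$, $0<\gamma\le1/k$ and $\disc_k(\CC)\le\gamma$. Put
$\delta=k\gamma(\ln\frac1{k\gamma}+6)$. If $s_k>\delta$, then
$$
 \max\{S_k(\X),S_k(\Y)\}\le\frac{k\gamma}{s_k-\delta}
 \sqrt{\frac12\left(\ln\frac1{k\gamma^2}+5\right)} .
$$
\end{thm}

\begin{proof}
Take $\cP$ with $\disc(\cP)\le\gamma$. By Theorem~\ref{singular},
$s_{k+1}\le\|\EE\|\le\delta<s_k$. Let $S$ be the larger of
$\|(\I-\PP)\V\|_F$ and $\|(\I-\Q)\UU\|_F$; by symmetry, let it be the first.
From $\V\mathbf{\Sigma}=\M\UU$ and $(\I-\PP)\M=(\I-\PP)\EE$ we get
$$
 (\I-\PP)\V\mathbf{\Sigma}=(\I-\PP)\M\Q\UU+(\I-\PP)\EE(\I-\Q)\UU .
$$
Hence $s_kS\le\|(\I-\PP)\M\Q\|_F+\delta S$. Now apply Lemma~\ref{frobenius},
and note that $S_k(\X)$ and $S_k(\Y)$ are at most $S$.
\end{proof}

\section{Extremal contingency tables}\label{extremal}

The tables constructed in this section have the form $\CC=\M/n$, where $\M$
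is a positive, doubly stochastic $n\times n$ matrix. Such a table is
non-decomposable, its margins are uniform, and $\M$ is its normalized table.

Our first ingredient is a truncation of the matrix with entries $(ij)^{-1/2}$.
That matrix was used in~\cite{Bollobas,Nikiforov} to separate singular values
from discrepancy, and a continuous relative of the truncation occurs in
Peyre's extremal example~\cite{Peyre}.

\begin{lem}\label{band}
Let $t>1$, $\zeta>0$, and let $r$ be a positive integer. For all large $n_1$
the following holds. For $n_0\ge n_1$, let $\K$ be the $n_0\times n_0$ matrix
with $K_{ij}=\frac1{4\sqrt{ij}}$ if $i,j\le n_1$ and $t^{-2}\le i/j\le t^2$,
and $K_{ij}=0$ otherwise. Let $\tK=(\I-\J_{n_0}/n_0)\K(\I-\J_{n_0}/n_0)$. Then
\begin{itemize}
\item[(i)] $0\le\1_X^T\K\1_Y\le\sqrt{|X||Y|}$ for all $X$ and $Y$;
\item[(ii)] at least $r$ eigenvalues of $\K$ exceed $\ln t-\zeta$;
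\item[(iii)] the entries of $\tK$ are at least $-t/n_0$, and
$\|\tK-\K\|\to0$ as $n_0\to\infty$ with $n_1$ fixed.
\end{itemize}
\end{lem}

\begin{proof}
The inequality $\sum_{i\in X}i^{-1/2}\le2\sqrt{|X|}$ gives (i). It also shows
that the row sums of $\K$ are at most $t/2$, which gives the bound on the
entries in (iii). Further, $\|\tK-\K\|\le2\|\K\1\|/\sqrt{n_0}\to0$.

For (ii), let $z_i=i^{-1/2}$ for $A\le i\le A^2$ and $z_i=0$ otherwise. If
$n_1\ge A^2$, then $\z^T\K\z=\frac14\sum_i\frac1i\sum_j\frac1j$, where
$i,j\in[A,A^2]$ and $t^{-2}\le i/j\le t^2$. As $A\to\infty$, the inner sum is
$4\ln t+o(1)$, uniformly for $At^2\le i\le A^2t^{-2}$. The sum of $1/i$ over
the remaining $i$ is bounded, while $\|\z\|^2\to\infty$. So the Rayleigh
quotient of $\z$ tends to $\ln t$. Take $r$ such vectors with quotients above
$\ln t-\zeta$ and with supports so far apart that $\K$ vanishes between them.
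The minimax principle gives (ii).
\end{proof}

It follows that the leading term of Theorem~\ref{singular} is optimal,
uniformly in $k$.

\begin{prop}\label{uniform}
For every $k\ge1$ and $0<\gamma<1/k$,
$$
 k\gamma\ln\frac1{k\gamma}\le\sup\{s_{k+1}:\disc_k(\CC)\le\gamma\}
 \le k\gamma\left(\ln\frac1{k\gamma}+6\right).
$$
\end{prop}

\begin{proof}
Only the first inequality remains to be proved. Use Lemma~\ref{band} with
$t=1/(k\gamma)$ and $r=k$. For $0<\gamma'<\gamma$ and $n=kn_0$, put
$\M=\J_n/n+\gamma'\J_k\otimes\tK$. This matrix is doubly stochastic, and it is
positive by (iii). Divide the rows and the columns into $k$ consecutive
classes of size $n_0$. Every block of $\EE$ is then $\gamma'\tK$, so for large
$n_0$ the discrepancy is at most $\gamma'(1+\|\tK-\K\|)\le\gamma$. On the other
hand, $s_{k+1}$ is the $k$th singular value of $k\gamma'\tK$, which is at least
$k\gamma'(\ln t-\zeta-\|\tK-\K\|)$. Let $n_0\to\infty$, then $\zeta\to0$ and
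$\gamma'\to\gamma$.
\end{proof}

From now on in this section, $k\ge2$ and $0<s<1$ are fixed.

\begin{defn}
For $\alpha,\beta\ge0$ and $0\le\eps<s$, let $\cT=\cT(\alpha,\beta,\eps)$ be
the class of all tables, of any size, for which
$$
 s_2=\dots=s_k=s,\quad s_{k+1}=\eps,\quad S_k(\X)=\alpha,\quad S_k(\Y)=\beta .
$$
\end{defn}

We obtain members of $\cT$ by perturbing the SVD of a block table. Partition
$\{1,\dots,n\}$ into classes $T_1,\dots,T_k$, each of size at least $wn$, where
$w>0$. Used for both the rows and the columns, they form the \textit{planted}
biclustering, for which $\Q=\PP$. Let the columns of the $n\times(k-1)$ matrix
$\V_0$ be an orthonormal basis of the vectors that are constant on the classes
and orthogonal to $\1$. The unperturbed matrix is
$$
 \B=\J_n/n+s\V_0\V_0^T=(1-s)\J_n/n+s\PP .
$$

\begin{lem}\label{template}
There is a $\tau\in(0,s)$, depending only on $s$ and $w$, with the following
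property. Let $\Z_1,\Z_2$ be $n\times(k-1)$ matrices with
$\PP\Z_1=\PP\Z_2=\0$ whose rows have norm at most $\tau/\sqrt n$. Put
$\alpha=\|\Z_1\|_F$, $\beta=\|\Z_2\|_F$, and
$$
 \V=\V_0(\I-\Z_1^T\Z_1)^{1/2}+\Z_1,\qquad
 \UU=\V_0(\I-\Z_2^T\Z_2)^{1/2}+\Z_2 .
$$
Let $\N$ be an $n\times n$ matrix with zero row and column sums and entries at
least $-\frac{1-s}{2n}$, such that $\N^T\V=\N\UU=\0$ and $\|\N\|=\eps\le\tau$.
Then, with
$$
 \M=\J_n/n+s\V\UU^T+\N,
$$
the table $\M/n$ is positive and belongs to $\cT(\alpha,\beta,\eps)$. The
planted biclustering is its only spectral one, and the error matrix satisfies
\begin{equation}\label{firstorder}
 \bigl\|\EE-\bigl(s\Z_1\V_0^T+s\V_0\Z_2^T+\N-\PP\N\PP\bigr)\bigr\|
 \le3\alpha\beta .
\end{equation}
\end{lem}

\begin{proof}
The implied constants in this proof depend only on $w$. We have
$\alpha,\beta\le\tau$ and $\|\I-(\I-\Z_1^T\Z_1)^{1/2}\|\le\alpha^2$, and
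similarly for $\Z_2$. The rows of $\sqrt n\,\V_0$ take $k$ values, one on each
class. These $k$ points have norm at most $w^{-1/2}$, and their squared
distances are $n/|T_a|+n/|T_b|\ge4$. The rows of $\sqrt n\,\V$ and
$\sqrt n\,\UU$ differ from those of $\sqrt n\,\V_0$ by $O(\tau)$. Hence the
entries of $n\M$ are at least $\frac{1-s}2-O(\tau)$, which is positive for
small $\tau$. The columns of $\V$ are orthonormal and orthogonal to $\1$, and
so are those of $\UU$. Thus $\M$ is doubly stochastic, its singular values are
as required, and the representatives are the rows of $\sqrt n\,\V$ and
$\sqrt n\,\UU$.

The planted partition of the rows has variance
$\|(\I-\PP)\V\|_F^2=\alpha^2\le\tau^2$. Consider the cluster centers of an
optimal partition. Each $T_a$ contains a representative within $\tau/\sqrt w$
of some center. So each of the above $k$ points has a center within distance
$O(\tau)$, and for small $\tau$ these centers are distinct. Every
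representative in $T_a$ is then strictly closest to the center belonging to
$T_a$, so the optimal partition is the planted one. The columns are treated in
the same way. Finally,
$$
 \V\UU^T-\PP\V\UU^T\PP=\Z_1(\I-\Z_2^T\Z_2)^{1/2}\V_0^T
 +\V_0(\I-\Z_1^T\Z_1)^{1/2}\Z_2^T+\Z_1\Z_2^T ,
$$
so the left side of~(\ref{firstorder}) is at most
$\alpha\beta^2+\alpha^2\beta+\alpha\beta$.
\end{proof}

\begin{thm}\label{main}
Fix $k\ge2$ and $0<s<1$. Let $\alpha,\beta,\eps\ge0$, and let
$\Delta=\max\{\alpha,\beta,\eps\}$ tend to zero through positive values. Then
\begin{itemize}
\item[(a)] $\displaystyle\sup_{\CC\in\cT}\disc_k(\CC)=(1+o(1))\,\Gamma^+$ \ and \
$\displaystyle\sup_{\CC\in\cT}\reg_k(\CC)=(1+o(1))\,\Gamma^+_{reg}$;
\item[(b)] $\displaystyle\inf_{\CC\in\cT}\disc_k(\CC)=(1+o(1))\,\Gamma^-$.
\end{itemize}
The same holds if only square, positive tables with uniform margins are
admitted. It also holds if $\disc_k$ and $\reg_k$ are replaced by the values
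of $\disc$ and $\reg$ at a spectral biclustering.
\end{thm}

\begin{proof}
By~(\ref{regbounds}), $\Gamma^+\ge\Gamma^+_{reg}\ge s\Delta/4$. So the upper
bounds in (a) follow from Theorem~\ref{forwardthm}. In particular,
$\gamma=\disc_k(\CC)$ tends to zero uniformly over $\cT$.
Theorems~\ref{singular} and~\ref{variance} then show that $\gamma>0$ and
$$
 \eps\le(1+o(1))\,k\gamma\ln\frac1\gamma,\qquad
 s\max\{\alpha,\beta\}\le(1+o(1))\,k\gamma\sqrt{\ln\frac1\gamma}.
$$
The functions $\gamma\ln\frac1\gamma$ and $\gamma\sqrt{\ln(1/\gamma)}$ increase
near zero. Their inverses at $x\to0$ are asymptotic to $x/\ln(1/x)$ and
$x/\sqrt{\ln(1/x)}$. Hence $\gamma\ge(1-o(1))\Gamma^-$.

It remains to construct tables that attain these bounds. They will come from
Lemma~\ref{template}, with the bounds attained at the planted biclustering, so
the last two assertions of the theorem follow as well.

\medskip\noindent\textit{Tables of large discrepancy.}
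Fix an integer $l\ge2$. Let $|T_1|=l$ and $|T_a|=l^2$ for $a\ge2$, and put
$w=l/n\le1/l$. Choose the first column of $\V_0$ to be
$\bb=(\1_{T_1}-w\1)/\sqrt{l(1-w)}$. Take nonempty proper subsets $X,Y$ of
$T_1$, with $\x,\y,p,q$ as in~(\ref{bilinear}). The vectors
$\x'=(\I-\PP)\x/\sqrt{1-p}$ and $\y'=(\I-\PP)\y/\sqrt{1-q}$ have unit length.
We have $\x^T\x'=\sqrt{1-p}$ and $\x^T\bb=\sqrt{p(1-w)}$, and similarly for
$\y$. With $\ee_1$ the first coordinate vector, put
$$
 \Z_1=\alpha\x'\ee_1^T,\qquad\Z_2=\beta\y'\ee_1^T,
$$
$$
 \N=\eps\bigl(\sqrt{1-\alpha^2}\,\x'-\alpha\bb\bigr)
 \bigl(\sqrt{1-\beta^2}\,\y'-\beta\bb\bigr)^T .
$$
The first columns of $\V$ and $\UU$ are $\sqrt{1-\alpha^2}\,\bb+\alpha\x'$ and
$\sqrt{1-\beta^2}\,\bb+\beta\y'$, and their other columns are those of $\V_0$.
So $\N^T\V=\N\UU=\0$. Since $n$ is fixed, Lemma~\ref{template} applies for all
small $\Delta$. By~(\ref{firstorder}),
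$\EE=s\alpha\x'\bb^T+s\beta\bb\y'^T+\eps\x'\y'^T+O(\Delta^2)$ in spectral norm,
whence
$$
 \x^T\EE\y\ge\sqrt{1-w}\;\Phi(p,q)-O(\Delta^2).
$$
We can choose $p$ and $q$ within $1/l$ of a maximum point of $\Phi$, or of
$\sqrt{pq}\,\Phi$. This changes the value by $O(\Delta/\sqrt l)$.

No other biclustering does better. Indeed, $\M\to\B$ as $\Delta\to0$. A
$k$-biclustering of $\B/n$ has $\reg=0$ only if $\B$ is constant on its blocks.
As $\B$ has exactly $k$ distinct rows and $k$ distinct columns, only the
planted one has this property. There are finitely many biclusterings, so by
continuity the planted one minimizes both $\disc$ and $\reg$ for small
$\Delta$. Letting first $\Delta\to0$ and then $l\to\infty$ proves (a).

\medskip\noindent\textit{Tables of small discrepancy.}
Now let all classes have size $n_0$, so that $n=kn_0$ and $w=1/k$. Index the
rows and columns by pairs $(a,i)$ with $a\le k$ and $i\le n_0$. The number
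$n_0$ is chosen last, as large as we need. Take
$\V_0=\W\otimes\1_{n_0}/\sqrt{n_0}$, where the columns of the $k\times(k-1)$
matrix $\W$ are an orthonormal basis of $\1_k^\perp$. If $\eps$, $\alpha$ or
$\beta$ vanishes, the corresponding matrices and the number $\gamma_0$,
$\gamma_1$ or $\gamma_2$ below are set to zero.

Apply Lemma~\ref{band} with $t=\frac{1-s}{2\eps}$ and $\zeta=r=1$. Let $n_0$ be
so large that $\|\tK-\K\|\le\Delta$ and $n_1\le\Delta n_0$. For small $\Delta$
we have $\|\tK\|\ge\ln t-2\ge1$. Put
$$
 \N=\gamma_0\,\J_k\otimes\tK,\qquad
 \gamma_0=\frac\eps{k\|\tK\|}\le(1+o(1))\frac\eps{k\ln(1/\eps)} .
$$
Then $\|\N\|=\eps$ and $\PP\N=\N\PP=\0$, and the entries of $\N$ are at least
$-\eps t/n=-\frac{1-s}{2n}$.

Next, let $I$ be the set of integers $h$ with
$\alpha^2n_0\le h\le n_0/\ln(1/\alpha)$. For $n_0$ large enough,
$$
 \Lambda:=\sum_{h\in I}\frac1h=(2+o(1))\ln\frac1\alpha .
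$$
Define an $n_0\times k$ matrix $\GG$ as follows. For each $h\in I$ and each
$b\in\{1,\dots,k\}$ it has one row equal to $h^{-1/2}(\ee_b-\ee_{b+1})^T$, where
$\ee_{k+1}=\ee_1$. These $k|I|=o(n_0)$ rows are placed outside the first $n_1$
positions, and all other rows are zero. The row and column sums of $\GG$
vanish, so $\GG\W\W^T=\GG$ and $\tK\GG=\0$. Also, $\|\GG\|_F^2=2k\Lambda$. Put
$$
 \Z_1=\frac{\alpha}{k\sqrt{2\Lambda}}\;\1_k\otimes(\GG\W).
$$
Then $\|\Z_1\|_F=\alpha$ and $\PP\Z_1=\N\Z_1=\0$. The rows of $\sqrt n\,\Z_1$
have norm at most $(k\Lambda)^{-1/2}=o(1)$. The entry of $s\Z_1\V_0^T$ in row
$(a,i)$ and column $(b,j)$ is $\gamma_1G_{ib}/(2\sqrt{n_0})$, where
$$
 \gamma_1=\frac{s\alpha\sqrt2}{k\sqrt\Lambda}
 =(1+o(1))\frac{s\alpha}{k\sqrt{\ln(1/\alpha)}} .
$$
Construct $\GG'$, $\Z_2$ and $\gamma_2$ in the same way from $\beta$. Since
$\N$ is symmetric, all conditions of Lemma~\ref{template} hold for small
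$\Delta$.

We now check that the three perturbations do not reinforce each other. Let
$D\subset\{1,\dots,n_0\}$ collect the indices of the nonzero rows of $\K$,
$\GG$ and $\GG'$, and put $\nu=|D|/n_0=o(1)$. Each column of $\GG$ contains
each $h^{-1/2}$, $h\in I$, once with each sign. Therefore
$|\sum_{i\in X}G_{ib}|\le2\sqrt{|X\cap D|}$ for every $X$, and similarly for
$\GG'$. Take nonempty subsets $X,Y$ of a planted cluster pair, regarded as
subsets of $\{1,\dots,n_0\}$. Then $p=|X|/n_0$, $q=|Y|/n_0$, and
$$
 \sqrt{|X\cap D|/|X|}\le\chi(p):=\min\{1,\sqrt{\nu/p}\}.
$$
By~(\ref{firstorder}) and Lemma~\ref{band}(i), applied to $X\cap D$ and
$Y\cap D$,
$$
 |\x^T\EE\y|\le\gamma_0\chi(p)\chi(q)+\gamma_1\chi(p)\sqrt q
 +\gamma_2\sqrt p\,\chi(q)+\gamma_0\Delta+3\alpha\beta .
$$
We have $\chi(p)+\sqrt p\le1+\sqrt\nu$ for $0<p\le1$. This is clear for
$p\le\nu$, and for $p\ge\nu$ it follows from convexity in $\sqrt p$. So the
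first three terms add up to at most
$$
 \max\{\gamma_0,\gamma_1,\gamma_2\}\,(\chi(p)+\sqrt p)(\chi(q)+\sqrt q)
 \le(1+o(1))\,\Gamma^- .
$$
The last two terms are $o(\Gamma^-)$. This proves (b).
\end{proof}

\section{Discussion and dependence on the number of clusters}\label{discussion}

Theorem~\ref{main} limits every estimate of the discrepancy that uses only
$s_1,\dots,s_{k+1}$ and the two $k$-variances. In its setting, such an upper
estimate must be at least $(1-o(1))\Gamma^+$. Yet there are tables with the
same data, with uniform margins and equal cluster sizes, whose discrepancy is
$(1+o(1))\Gamma^-$. The ratio $\Gamma^+/\Gamma^-$ equals $k\ln(1/\eps)$ when the
$k$-variances vanish. It equals $k\sqrt{\ln(1/\max\{\alpha,\beta\})}$ for
tables of rank $k$.

In the arXiv version of~\cite{Bolla14}, the main theorem is printed with the
product $S_k(\X)S_k(\Y)$, whereas its proof gives the sum. The product form is
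false. In the first construction above, take classes of equal even size, let
$X$ be half of $T_1$, and let $\beta=\eps=0$. Lemma~\ref{template} then applies
to a fixed small $\alpha>0$ for arbitrarily large $n$. The sets $X$ and $T_1$
show that the spectral biclustering has
$\reg\ge\frac{s\alpha}2\sqrt{1-1/k}$.

Theorem~\ref{singular} and part (b) of Theorem~\ref{main} fail with $\reg$ in
place of $\disc$. In the second construction, let $\alpha=\beta=0$ and fix a
small $\eps>0$. Then $\reg\le\gamma_0(n_1/n_0+\|\tK-\K\|)$, which tends to zero
as $n_0\to\infty$.

Theorems~\ref{forwardthm}, \ref{singular} and~\ref{variance} do not require the
structural singular values to be equal. We have proved Theorems
\ref{forwardthm} and~\ref{variance} asymptotically sharp only when they are
equal and $k$ is fixed. We have not tried to optimize the additive constants
5 and 6.

Finally, the singular values decrease with their index, and this led Bolla,
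Kim and Koo~\cite{BKK} to conjecture that $\disc_k$ is nonincreasing in $k$. The
analogy between $\disc_k$ and $s_{k+1}$ does not extend that far.

\begin{prop}
For every $k\ge1$ there is a positive $(k+2)\times(k+2)$ table $\CC$ with
$\disc_{k+1}(\CC)>\disc_k(\CC)$.
\end{prop}

\begin{proof}
Let $\y\in\R^3$ be a unit vector with distinct coordinates, close to
$\1/\sqrt3$, and let
$$
 \A=\begin{pmatrix}1&-1&(y_2-y_1)/y_3\\ (y_3-y_2)/y_1&1&-1\\
 -1&(y_1-y_3)/y_2&1\end{pmatrix}.
$$
Then $\A\y=\0$, and no entry of $\A$ is zero. As $\y\to\1/\sqrt3$, the matrix
$\A$ tends to a matrix $\A_0$ of rank 2 with zero row and column sums. So
$\A^T\x=\0$ for a unit vector $\x$ close to $\1/\sqrt3$.

Pad $\A$, $\x$ and $\y$ with zeros to size $k+2$. Put $\pp_1=\x$, $\qq_1=\y$,
and $\pp_a=\qq_a=\ee_{a+2}$ for $2\le a\le k$. Let
$\vv=k^{-1/2}\sum_a\pp_a$ and $\uu=k^{-1/2}\sum_a\qq_a$. For small $t>0$ the
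matrix
$$
 \M=\frac12\,\vv\uu^T+\frac12\sum_{a=1}^k\pp_a\qq_a^T+t\A
$$
is positive, with $\M\uu=\vv$ and $\M^T\vv=\uu$. Hence it is the normalized
table of $c_{ij}=v_iM_{ij}u_j$, whose margins are $v_i^2$ and $u_j^2$.

Let $\cP$ have the clusters $\{1,2,3\},\{4\},\dots,\{k+2\}$ on both sides. Its
error matrix is $t\A$. The ratio in the definition of $\disc$ equals $t$ at
each of the six cells where $\A$ is $\pm1$, and it is smaller at the other
cells. The sum of $\A_0$ over any rectangle is $0$ or $\pm1$, because
complementing either side within $\{1,2,3\}$ only changes its sign. So for
rectangles of more than one cell, the ratio divided by $t$ has limit at most
$1/\sqrt2$ as $\y\to\1/\sqrt3$. Fixing $\y$ close enough to this vector, we get
$\disc_k(\CC)\le\disc(\cP)=t$.

For $t=0$, rows from different clusters of $\cP$ are not proportional, and
neither are such columns. A $(k+1)$-biclustering that does not refine $\cP$
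therefore has positive discrepancy at $t=0$, and discrepancy greater than $t$
for small $t$. One that refines $\cP$ splits a row $i$ and a column $j$ off the
first block, leaving a $2\times2$ block $R\times C$. The errors $\eta$ of $\cP$
have zero row and column sums, so $\eta(R,C)=\eta_{ij}$. Thus $\rho(R,C)$
differs from the old density by a nonzero amount with the sign of $A_{ij}$. The
three entries $1$ of $\A$ lie in distinct rows and columns, and so do the three
entries $-1$. Hence $R\times C$ contains a cell where $\A$ equals
$-\operatorname{sign}A_{ij}$. At this cell the ratio becomes larger than $t$.
\end{proof}

\end{document}
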